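# Scheduled Incremental DER Control Without Slope Limits

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study distributed energy resources (DERs) that follow non-increasing Volt/Watt and Volt/Var curves on linearized radial feeders with constant loads. When the lines have different X/R ratios, the known stability guarantee for incremental control caps the Volt/Var slope. We show that the cap can be dropped if the DERs share a clock. Updating one at a time along a nested periodic schedule, they converge globally for all such curves with slopes up to any given $L$. On each fixed feeder the time constant is $O(1+L)$. We then prove that linear time-invariant filtering of the curve outputs, which includes momentum and unequal stepsizes, cannot match this in general. If $C\ge2$ DERs use a common filter, the worst-case exponent of $L$ in the best local time constant is exactly $(C-1)/2$. If every curve has its own filter, the worst-case exponent is still at least $C/20$.

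**Index Terms—** DER Control; Global Stability; Periodic Control; Lower Bounds.

## I. Introduction

Inverters can regulate voltage without communication by moving their active and reactive powers toward curves of the local voltage. Steep curves regulate more tightly, but they also couple the inverters more strongly. Stability guarantees therefore restrict the curves that an operator may design or learn. This paper asks whether the restriction can be shifted from the curves to the update rule, and at what cost in speed.

*Literature Review:* With reactive power alone, incremental control stabilizes monotone curves of any bounded slope once the stepsize is small [2], [3]. Low-pass filters are used for the same purpose in [4]. For joint control of active and reactive power on general radial feeders, the guarantees we know of constrain the slopes [1], [5], [6]. The closest work is that of Yuan, Cavraro, Zamzam and Cortés [1]. It allows any Volt/Watt slope, and caps the Volt/Var slope according to how far the reactance matrix is from a multiple of the resistance matrix. The later results [3], [7] use communication and control reactive power only.

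Our schedule combines nonlinear block Gauss–Seidel iteration [8] with recursive separators, as in nested dissection [9]. Our lower bounds build on Tannenbaum's complex-analytic treatment of gain margins [10], which [11], [12] apply to the speed of optimization methods. Periodic controllers are known to improve some gain margins [13], although they do not accelerate quadratic minimization, see [12]. Lemma B.1 below is a counterpart for feeders of Kellogg's eigenvalue wedge for P-matrices [14].

*Statement of Contributions:* We work in the linearized, constant-load model of [1] and make three contributions.

First, we remove the slope cap of [1] on every radial feeder. The update formula and the equilibria are unchanged. The DERs only need a common clock and a schedule computed off-line. On a fixed feeder, the time constant grows linearly with the slope bound $L$.

Second, we determine the cost of removing the cap with a common linear time-invariant filter. For $C\ge 2$ DERs, a local time constant $O((1+L)^{(C-1)/2})$ is always attainable, and line feeders show that the exponent cannot be lowered.

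Third, we show that this obstruction is robust. A separate filter for every curve still leaves a worst-case exponent linear in $C$. For a common filter, arbitrarily large exponents occur on large feeders whose X/R ratios are arbitrarily close to one another.

*Notation:* Boldface letters denote vectors and matrices, and calligraphic letters denote sets and schedules. We write $\mathbf a\cdot\mathbf b=a_1b_1+a_2b_2$. Inequalities and absolute values act entrywise on vectors. The condition number of $\mathbf A$ is $\kappa(\mathbf A)$.

## II. Distribution Grid Modeling

The feeder is a tree rooted at the substation, bus $0$. Each other bus $n$ is joined to its parent $n^-$ by a line with resistance and reactance $\mathbf z_n=(r_n,x_n)>\mathbf 0$. Let $\mathbf Z_n$ be the sum of these vectors along the path from $0$ to $n$. Let $\mathcal T_n$ be the subtree rooted at $n$, and $n\wedge j$ the last bus shared by the paths to $n$ and $j$. The *X/R spread* is $\max_n(x_n/r_n)/\min_n(x_n/r_n)$.

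The DERs occupy a set $\mathcal C$ of $C$ buses other than $0$. DER $j$ injects $\mathbf s_j=(p_j,q_j)$. On a tree, the linearized power flow model of [1] reads

$$v_n(\mathbf s)=\hat v_n+\sum_{j\in\mathcal C}\mathbf Z_{n\wedge j}\cdot\mathbf s_j, \tag{1}$$

where the constant $\hat v_n$ accounts for the loads. The $C\times C$ matrices $\mathbf R,\mathbf X$ have entries $(R_{nj},X_{nj})=\mathbf Z_{n\wedge j}$. We measure injections by

$$|\mathbf u|_n:=\mathbf Z_n\cdot|\mathbf u|,\qquad \|\mathbf s\|:=\sum_{n\in\mathcal C}|\mathbf s_n|_n .$$

## III. Problem Formulation and Proposed Approach

DER $n$ has a pair of curves $\boldsymbol\pi_n=(\gamma_n,\xi_n)$ that maps its voltage into a compact rectangle of feasible injections with nonempty interior. The curves may depend on the constant local load. We call them *admissible* if they are non-increasing and have Lipschitz constants at most $L_p$ and $L_q$, respectively. Then, for any $v,v'$,

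$$\boldsymbol\pi_n(v)-\boldsymbol\pi_n(v')=-\mathbf k\,(v-v')\quad\text{for some }\mathbf k\in\mathcal K:=[0,L_p]\times[0,L_q]. \tag{2}$$

An *equilibrium* satisfies $\mathbf s_n=\boldsymbol\pi_n(v_n(\mathbf s))$ for all $n\in\mathcal C$. In [1], all DERs simultaneously apply

$$\mathbf s_n(t+1)=(1-\epsilon)\,\mathbf s_n(t)+\epsilon\,\boldsymbol\pi_n(v_n(t)). \tag{3}$$

Global asymptotic stability is proved there for small $\epsilon$ under the cap

$$L_q\;\kappa(\mathbf R^{1/2})\,\min_{\alpha\ge0}\|\mathbf X-\alpha\mathbf R\|_2<1. \tag{4}$$

We compare two ways of dispensing with (4).

*Schedules:* A schedule is a predetermined sequence of DERs. At time $t$, the DER in position $t$ applies (3) and the others hold their injections. Feasible injections remain feasible.

*Time-Invariant Filters:* Each DER passes $\gamma_n(v_n)$ and $\xi_n(v_n)$ through real rational filters $H_n^p(\zeta)$ and $H_n^q(\zeta)$ to obtain $p_n$ and $q_n$. Here $\zeta$ is the unit delay. We require $H(0)=0$, so that only past measurements are used, and $H(1)=1$, so that the equilibria are preserved. The filter is *common* if all $2C$ filters coincide. The rule of [1] is the common filter $\epsilon\zeta/(1-(1-\epsilon)\zeta)$. The general class also contains momentum, lead–lag compensation of any order, and separate time scales for different buses or for $p$ and $q$.

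For filters we take $L_p=L_q=L$. The filters *achieve the time constant* $T>0$ if, for all equilibrium slopes with magnitudes in $[0,L]$, the linearized closed loop has spectral radius at most $\exp(-1/T)$. All these slopes occur for admissible curves, for instance saturated affine ones. Lower bounds on this local time constant therefore apply to global convergence as well.

## IV. Stable Scheduled Control Strategy

We first define the auxiliary quantities

$$G:=\max_{n\in\mathcal C}(R_{nn}L_p+X_{nn}L_q),\qquad \sigma_0:=\max_{n\in\mathcal C}\max\Big\{\frac{R_{nn}}{r_n},\frac{X_{nn}}{x_n}\Big\},$$

and $\sigma:=\min\{\sigma_0,1+G\}\ge1$. Thus $G$ is the largest loop gain of a single DER, while $\sigma_0$ depends only on the feeder. Set

$$\Lambda:=(1+\sigma)^C,\quad \beta:=8\ln(2\Lambda),\quad J:=\lceil(1+G)\beta\rceil,\quad K:=\lceil2(1+C\sigma)\beta\rceil .$$

A *split* of $\mathcal S\subseteq\mathcal C$ at a bus $m$ is a partition $\mathcal S=\mathcal A\cup\mathcal B$ in which $\mathcal B$ consists of all members of $\mathcal S$ in the subtrees of some chosen children of $m$.

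Every $\mathcal S$ with $|\mathcal S|\ge2$ has a split with $|\mathcal A|,|\mathcal B|\le2|\mathcal S|/3$. To see this, put $h=\lceil|\mathcal S|/3\rceil$ and take a deepest bus $m$ with at least $h$ strict descendants in $\mathcal S$. Each child subtree contains at most $h$ members. If one contains $h$, choose it. Otherwise, add child subtrees until the count reaches $h$, at which point it is at most $2h-2$.

Using these splits, define finite sequences of DERs recursively by

$$\mathcal W(\{n\}):=n^J,\qquad \mathcal W(\mathcal S):=\big(\mathcal W(\mathcal B)\,\mathcal W(\mathcal A)\big)^K, \tag{5}$$

where products denote concatenation. The following result is proved in Appendix A.

**Theorem IV.1** *(Global exponential stability without a slope cap):* Consider any radial feeder (1) and any $L_p,L_q\ge0$. Let $\epsilon=1/(1+G)$ and repeat the schedule $\mathcal W(\mathcal C)$ periodically. For all admissible curves and all constant loads, there is a unique equilibrium $\mathbf s^\star$, and every trajectory satisfies

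$$\|\mathbf s(t)-\mathbf s^\star\|\le M\exp(-t/T)\,\|\mathbf s(0)-\mathbf s^\star\|,\qquad T=(1+G)(17C\sigma)^{1+5\ln C},$$

where $M$ depends only on $C$ and $\sigma_0$.

Since $\sigma\le\sigma_0$, we have $T=O(1+G)$ on each fixed feeder. Since $\sigma\le1+G$, the time constant is also quasi-polynomial in $C$ and $G$, uniformly over all line impedances. In the learning framework of [1], the weight constraint that enforces (4) becomes unnecessary, because the schedule can be chosen after training.

The order $1+G$ is optimal among schedules of (3) with a fixed stepsize. Take a DER attaining $G$ and make the other DERs' curves constant. Stability with its steepest curves requires $\epsilon<2/(1+G)$. With constant curves, its error shrinks by only the factor $1-\epsilon$ per update.

The schedule works because the side $\mathcal A$ of a split acts on the side $\mathcal B$ through a single number, the voltage shift that it causes at $m$. Letting the two sides settle in turn contracts this number, whatever the X/R ratios are.

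## V. Limits of Time-Invariant Control

If $\mathbf X$ is a multiple of $\mathbf R$, the loop matrix has real nonnegative eigenvalues. The heavy-ball filter [15] then achieves $T=O(\sqrt{1+L})$ for any number of DERs. The next result, proved in Appendix B, shows how much this changes for unequal X/R ratios. In all our lower bounds, the filters may depend on the feeder and on $L$, and their order is unrestricted.

**Theorem V.1** *(Exact exponent for a common filter):* Let $C\ge2$.

(a) On every radial feeder with $C$ DERs, some common filter that depends only on $C$ and $G$ achieves the time constant $\big(72(1+CG)\big)^{(C-1)/2}$.

(b) For every $0<\nu<(C-1)/2$, there are a line feeder with $C$ DERs and a constant $c_0>0$ such that, for all $L$, every time constant achieved by a common filter satisfies $1+2T\ge c_0L^\nu$.

The feeder in (b) is uniform, except that its first line is strongly inductive. From four DERs on, we can take $\nu>1$. The schedule then outperforms every common filter on the same feeder by a factor that grows without bound with $L$.

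One might blame the shared filter or the extreme X/R ratio. The next result, proved in Appendix C, removes each of these features in turn.

**Theorem V.2** *(Individual filters and nearly uniform feeders):*

(a) For every $C$, there are a line feeder with $C$ DERs and $c_0>0$ such that, for all $L$, every time constant achieved by any filters $\{H_n^p,H_n^q\}$ satisfies $1+2T\ge c_0L^{C/20}$.

(b) For every $\rho>1$ and $\nu>0$, there are a radial feeder with X/R spread at most $\rho$ and $c_0>0$ such that, for all $L$, every time constant achieved by a common filter satisfies $1+2T\ge c_0L^\nu$.

## VI. Case Study

We give an example that can be checked by hand. Take a line with DERs at buses $1,\dots,4$. All resistances and reactances equal $1$, except that $x_1=100$. Near the equilibrium, DERs 1–3 have Volt/Watt slope $-L$, DER 4 has Volt/Var slope $-L$, and the other curves are constant.

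Under simultaneous updates, the voltage error is multiplied by $(1-\epsilon)\mathbf I-\epsilon L\mathbf B$, where

$$\mathbf B=\begin{bmatrix}1&1&1&100\\1&2&2&101\\1&2&3&102\\1&2&3&103\end{bmatrix},\qquad \det(\lambda\mathbf I+\mathbf B)=\lambda^4+109\lambda^3+15\lambda^2+7\lambda+1 .$$

The third Hurwitz determinant is $109\cdot15\cdot7-7^2-109^2=-485$. Hence $\mathbf B$ has an eigenvalue with negative real part, and for large $L$ no stepsize is stabilizing.

The schedule (5) is $\big((4^J3^J)^K(2^J1^J)^K\big)^K$, and it is globally stabilizing for every $L$. Its prescribed length is very large, with $K\approx1.3\times10^5$ for large $L$. Exact alternation over each split is much faster than this worst-case choice suggests. As $L\to\infty$, the factors in (11) below tend to $2/3$ for the outer split, $102/103$ for $\{3,4\}$, and $1/2$ for $\{1,2\}$.

## VII. Conclusions

On linearized radial feeders with constant loads, a shared clock removes the slope cap from joint Volt/Watt and Volt/Var control. On each feeder, the resulting time constant is linear in the slope bound. Time-invariant filters can remove the cap locally, but in the worst case they need a power of the slope bound that is proportional to the number of DERs.

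The constants in Theorem IV.1 are too conservative for direct use, and we do not know whether a period polynomial in $C$ and $G$ is possible. Meshed grids, AC power flow, and filters that mix the two channels or take the voltage as a separate input are left for future work.

## Appendix A: Proof of Theorem IV.1

### Linear response

The definition of $\sigma$ gives

$$\mathbf Z_n\cdot\mathbf k\le\sigma(1+\mathbf z_n\cdot\mathbf k),\qquad n\in\mathcal C,\ \mathbf k\in\mathcal K. \tag{6}$$

Let $w_n$ be the voltage increments caused by some injection increments. By (1), $w_0=0$ and

$$w_n=w_{n^-}+\mathbf z_n\cdot(\text{total increment injected in }\mathcal T_n). \tag{7}$$

Fix $\mathbf k_j\in\mathcal K$, with $\mathbf k_j=\mathbf 0$ for $j\notin\mathcal C$. Suppose that bus $j$ injects the response $\mathbf u_j=-\mathbf k_jw_j$, plus possibly an external term. Starting from the leaves, define the nonnegative vectors

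$$\bar{\mathbf Y}_n:=\mathbf k_n+\sum_{j:\,j^-=n}\mathbf Y_j,\qquad \mathbf Y_n:=\frac{\bar{\mathbf Y}_n}{1+\mathbf z_n\cdot\bar{\mathbf Y}_n}. \tag{8}$$

**Lemma A.1** *(Response of a feeder):*

(i) If there is no external term in $\mathcal T_n$, then $w_j=\theta_jw_{n^-}$ for $j\in\mathcal T_n$, where $0<\theta_j\le1$, $\theta_j\mathbf Z_j\cdot\mathbf k_j\le\sigma$ and $\sum_{j\in\mathcal T_n}\theta_j\mathbf k_j=\mathbf Y_n$.

(ii) If the only external term is $\mathbf F$ at bus $m$, then $w_m=\mathbf W\cdot\mathbf F$ with $\mathbf 0\le\mathbf W\le\mathbf Z_m$, and $|\mathbf F|_m+\|\mathbf u\|\le\Lambda|\mathbf F|_m$.

*Proof.* (i) By induction, the total injection in $\mathcal T_n$ is $-\bar{\mathbf Y}_nw_n$. Then (7) gives $w_n=w_{n^-}/(1+\mathbf z_n\cdot\bar{\mathbf Y}_n)$. Hence $\theta_j$ is a product of factors in $(0,1]$, the last of which is at most $1/(1+\mathbf z_j\cdot\mathbf k_j)$. Now apply (6).

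(ii) Relabel the path to $m$ as $0,1,\dots,m$. Let group $i$ consist of bus $i$ and the subtrees of its children off the path. By (i), group $0$ does not respond, and group $i\ge1$ responds with a total $-\mathbf U_iw_i$, where $\mathbf U_i\ge\mathbf k_i$.

Let $\mathbf F_i$ be the total injection in $\mathcal T_i$, and put $\mathbf F_{m+1}=\mathbf F$. Then $\mathbf F_i=\mathbf F_{i+1}-\mathbf U_iw_i$. Induction with (7) gives $w_i=\mathbf W_i\cdot\mathbf F_{i+1}$, where

$$\mathbf W_0=\mathbf 0,\qquad \mathbf 0\le\mathbf W_i=\frac{\mathbf W_{i-1}+\mathbf z_i}{1+(\mathbf W_{i-1}+\mathbf z_i)\cdot\mathbf U_i}\le\frac{\mathbf Z_i}{1+\mathbf z_i\cdot\mathbf k_i}.$$

This proves the first claim. Together with (6) and (i), it also shows that every DER $j$ in group $i$ has $|\mathbf u_j|_j\le\sigma|\mathbf F_{i+1}|_i$.

Let $Q_i$ be $|\mathbf F|_m$ plus the sum of $|\mathbf u_j|_j$ over groups $i,\dots,m$. Since $\mathbf Z$ increases away from the root, $|\mathbf F_{i+1}|_i\le Q_{i+1}$. If group $i$ has $C_i$ DERs, then $Q_i\le(1+\sigma C_i)Q_{i+1}\le(1+\sigma)^{C_i}Q_{i+1}$. Multiplying these inequalities proves the second claim. ∎

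By (i) and $w_0=0$, the linear system without external terms has only the zero solution. It is therefore uniquely solvable for all external terms, and superposition applies.

### Exact alternation

For $\mathcal S\subseteq\mathcal C$, let $\Phi_{\mathcal S}(\mathbf s)$ be a vector that agrees with $\mathbf s$ outside $\mathcal S$ and satisfies the equilibrium equations on $\mathcal S$. One exists by Brouwer's theorem. By (2), the difference of two such vectors solves the linear system above, with zero slopes outside $\mathcal S$ and external terms $\mathbf s_j-\tilde{\mathbf s}_j$ there. Hence $\Phi_{\mathcal S}(\mathbf s)$ is unique and

$$\|\Phi_{\mathcal S}(\mathbf s)-\Phi_{\mathcal S}(\tilde{\mathbf s})\|\le\Lambda\sum_{j\in\mathcal C\setminus\mathcal S}|\mathbf s_j-\tilde{\mathbf s}_j|_j . \tag{9}$$

The case $\mathcal S=\mathcal C$ gives the unique equilibrium.

Fix a split $\mathcal S=\mathcal A\cup\mathcal B$ at $m$, and freeze the injections outside $\mathcal S$. Then $\mathbf s^\circ:=\Phi_{\mathcal S}(\mathbf s)$ does not depend on the remaining coordinates, and it is fixed by $\Phi_{\mathcal A}$ and $\Phi_{\mathcal B}$. Define

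$$\varphi(\mathbf s):=\sum_{j\in\mathcal A}\mathbf Z_{m\wedge j}\cdot(\mathbf s_j-\mathbf s_j^\circ),\qquad \vartheta:=\frac1{1+C\sigma}\ge\frac1\Lambda .$$

The function $\varphi$ is 1-Lipschitz and vanishes at $\mathbf s^\circ$.

**Lemma A.2** *(Contraction across a split):* The vector $\mathbf s''=\Phi_{\mathcal A}(\Phi_{\mathcal B}(\mathbf s))$ satisfies

$$|\varphi(\mathbf s'')|\le(1-\vartheta)|\varphi(\mathbf s)|,\qquad \|\mathbf s''-\mathbf s^\circ\|\le\Lambda^2|\varphi(\mathbf s)|. \tag{10}$$

*Proof.* Compare $\mathbf s'=\Phi_{\mathcal B}(\mathbf s)$ with $\mathbf s^\circ$. Lemma A.1(i) applies to the subtrees that define $\mathcal B$. It gives

$$\mathbf F:=\sum_{j\in\mathcal B}(\mathbf s'_j-\mathbf s^\circ_j)=-\mathbf Yw_m,\qquad \sum_{j\in\mathcal B}|\mathbf s'_j-\mathbf s^\circ_j|_j\le C\sigma|w_m|,$$

with $\mathbf Y\ge\mathbf 0$ and $\mathbf Z_m\cdot\mathbf Y\le C\sigma$. By (1), $w_m=\varphi(\mathbf s)+\mathbf Z_m\cdot\mathbf F$, so $w_m=\varphi(\mathbf s)/(1+\mathbf Z_m\cdot\mathbf Y)$. The second inequality in (10) follows from (9) for $\mathcal A$ and $C\sigma\le\Lambda$.

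Next compare $\mathbf s''$ with $\mathbf s^\circ$. For $n\in\mathcal A\cup\{m\}$ and $j\in\mathcal B$ we have $n\wedge j=n\wedge m$. These buses therefore see $\mathcal B$ as the external term $\mathbf F$ at $m$. Lemma A.1(ii), with zero slopes outside $\mathcal A$, gives $\varphi(\mathbf s'')+\mathbf Z_m\cdot\mathbf F=\mathbf W\cdot\mathbf F$. Thus

$$\varphi(\mathbf s'')=\frac{(\mathbf Z_m-\mathbf W)\cdot\mathbf Y}{1+\mathbf Z_m\cdot\mathbf Y}\,\varphi(\mathbf s), \tag{11}$$

and the factor lies in $[0,1-\vartheta]$. ∎

### Finite schedules

Let $\Psi_{\mathcal S}$ be the map obtained by running $\mathcal W(\mathcal S)$, and put $\eta=1/(48\Lambda^5)$. We prove by induction along (5) that, for all $\mathbf s$,

$$\|\Psi_{\mathcal S}(\mathbf s)-\Phi_{\mathcal S}(\mathbf s)\|\le\eta\,\|\mathbf s-\Phi_{\mathcal S}(\mathbf s)\|. \tag{12}$$

For $\mathcal S=\{n\}$, let $\mathbf u=\mathbf s_n-\mathbf s_n^\circ$ and $w=\mathbf Z_n\cdot\mathbf u$. For some $\mathbf k\in\mathcal K$, one update gives

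$$\mathbf u^+=(1-\epsilon)\mathbf u-\epsilon\mathbf kw,\qquad w^+=(1-\epsilon-\epsilon\mathbf Z_n\cdot\mathbf k)\,w .$$

The last coefficient is nonnegative, so $|\mathbf u^+|_n+|w^+|\le(1-\epsilon)(|\mathbf u|_n+|w|)$. Since $|w|\le|\mathbf u|_n$, the $J$ updates multiply the error by at most $2\exp(-\beta)\le\eta$.

For a split, let $d=\|\mathbf s-\mathbf s^\circ\|$, $\mathbf a=\Psi_{\mathcal B}(\mathbf s)$ and $\mathbf s^+=\Psi_{\mathcal A}(\mathbf a)$. By (9), $\|\mathbf s'-\mathbf s^\circ\|\le\Lambda d$ and $\|\mathbf s-\mathbf s'\|\le2\Lambda d$. The induction hypothesis gives $\|\mathbf a-\mathbf s'\|\le2\Lambda\eta d$, and hence $\|\mathbf a-\mathbf s^\circ\|\le2\Lambda d$. Repeating the argument for $\mathcal A$,

$$\|\mathbf s^+-\mathbf s''\|\le\|\mathbf s^+-\Phi_{\mathcal A}(\mathbf a)\|+\Lambda\|\mathbf a-\mathbf s'\|\le(4+2)\Lambda^2\eta d=\frac d{8\Lambda^3}.$$

Let $V(\mathbf s)=|\varphi(\mathbf s)|+\|\mathbf s-\mathbf s^\circ\|/(2\Lambda^3)$. By (10),

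$$V(\mathbf s^+)\le\Big(1-\vartheta+\frac1{2\Lambda}\Big)|\varphi(\mathbf s)|+\frac d{4\Lambda^3}\le\Big(1-\frac\vartheta2\Big)V(\mathbf s).$$

Since $d/(2\Lambda^3)\le V(\mathbf s)\le2d$, the error after $i$ rounds is at most $4\Lambda^3\exp(-i\vartheta/2)\,d$. For $i=K$ this is at most $4\Lambda^3(2\Lambda)^{-8}d\le\eta d$, which proves (12).

We next bound the intermediate states. During $\mathcal W(\{n\})$ the error grows by a factor of at most $2$. Suppose that $M'\ge1$ bounds the corresponding factors for $\mathcal A$ and $\mathcal B$. Each run of $\mathcal W(\mathcal A)$ or $\mathcal W(\mathcal B)$ starts at a distance $d'\le8\Lambda^4d$ from $\mathbf s^\circ$, and stays within $\Lambda d'+2\Lambda M'd'$ of it. The factor for $\mathcal S$ is therefore at most $24\Lambda^5M'$.

The recursion has depth at most $\log_{3/2}C\le2.5\ln C$. From $\beta\le16C\sigma$ we get $J\le17C\sigma(1+G)$ and $2K\le(17C\sigma)^2$. The period is thus at most $J(2K)^{2.5\ln C}\le T$. By (12), each period multiplies the error by at most $\eta<\exp(-1)$. The theorem follows with $M=6\big(24(1+\sigma_0)^{5C}\big)^{2.5\ln C}$. ∎

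## Appendix B: Proof of Theorem V.1

For complex gains $\mathbf y=(y_n^c)$, indexed by $n\in\mathcal C$ and the channel $c\in\{p,q\}$, let

$$\chi(\mathbf y):=\det\big(\mathbf I+\mathbf R\operatorname{diag}(\mathbf y^p)+\mathbf X\operatorname{diag}(\mathbf y^q)\big).$$

This function is affine in each gain. Run (8) with $\mathbf y$ in place of $\mathbf k$. If no denominator vanishes, then

$$\chi(\mathbf y)=\prod_{n\ne0}(1+\mathbf z_n\cdot\bar{\mathbf Y}_n). \tag{13}$$

Indeed, extend the matrix to all buses other than $0$, using zero gains, and subtract from each row the original row of its parent, if there is one. Neither step changes the determinant. The rows now express (7), and the elimination in Lemma A.1(i) reduces them to the triangular form $(1+\mathbf z_n\cdot\bar{\mathbf Y}_n)w_n-w_{n^-}$.

For slopes $\mathbf k$, write $\mathbf kH=(k_n^cH_n^c)$. Let $\mathbf A_0$ and $\mathbf A_{\mathbf k}$ be the state matrices of the filters and of the closed loop. The matrix determinant lemma gives

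$$\det(\mathbf I-\zeta\mathbf A_{\mathbf k})=\det(\mathbf I-\zeta\mathbf A_0)\,\chi(\mathbf kH(\zeta)).$$

The slopes $\mathbf k=\mathbf 0$ are allowed. Hence minimally realized filters achieve $T$ exactly when they are holomorphic on $|\zeta|<\exp(1/T)$ and

$$\chi(\mathbf kH(\zeta))\ne0\qquad\text{for all }|\zeta|<\exp(1/T),\ \mathbf k\in[0,L]^{2C}. \tag{14}$$

### Upper bound

**Lemma B.1** *(Zero-free sector):* If $C\ge2$, $\mathbf k\ge\mathbf 0$ and $|\arg\mu|<\pi/(C-1)$, then $\chi(\mu\mathbf k)\ne0$.

*Proof.* By conjugation, assume $\psi:=\arg\mu\ge0$. Discard the subtrees without DERs, and let $C_n$ count the DERs in $\mathcal T_n$. We show from the leaves up that no denominator in (8) vanishes, and that the nonzero entries of $\mathbf Y_n$ have arguments in an interval $I_n\ni0$. Here $I_n=[0,\psi]$ if $C_n=1$, and $I_n$ has length at most $(C_n-1)\psi$ otherwise. In both cases, the part of $I_n$ outside $[0,\psi]$ has length at most $(C_n-1)\psi$.

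If $C_n=1$, then $\bar{\mathbf Y}_n$ and $\mathbf Y_n$ have the form $\mathbf k_j\mu/(1+a\mu)$ with $a\ge0$, and the claim holds.

Let $C_n\ge2$. The terms of $\bar{\mathbf Y}_n$ come from the children of $n$ and from the DER at $n$, if there is one. If there is a single term, it comes from a child, and we let $I$ be that child's interval. If there are $h\ge2$ terms, their arguments lie in an interval $I\supseteq[0,\psi]$ of length at most $\psi+(C_n-h)\psi$.

Either way, $0\in I$ and $I$ has length at most $(C_n-1)\psi<\pi$. The corresponding sector is a pointed convex cone. It contains the entries of $\bar{\mathbf Y}_n$, and $1+\mathbf z_n\cdot\bar{\mathbf Y}_n$ is a nonzero element of it. Division by this element shifts $I$ to an interval of the same length that again contains $0$. This completes the induction, and (13) gives the result. ∎

Put $h=C-1$ and $B=1+CG$. For $\mathbf k\in[0,L]^{2C}$, the matrix $\mathbf R\operatorname{diag}(\mathbf k^p)+\mathbf X\operatorname{diag}(\mathbf k^q)$ has row sums at most $CG$. Thus $\chi(\mu\mathbf k)\ne0$ on the open set

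$$\Omega:=\{|\mu|<1/B\}\cup\{\mu\ne0:|\arg\mu|<\pi/h\}.$$

We claim that the unit disk is mapped into $\Omega$ by

$$f(\zeta):=\frac{\zeta\,(3h+u)^{2/h}}{36B},\qquad u=\frac{1+\zeta}{1-\zeta}.$$

If $|u|\le3h$, then $|f|<1/B$, because $6h\le6^h$. Otherwise, assume by symmetry that $\Im u\ge0$. Since $\Re u>0$,

$$0\le\arg\zeta=\arctan\frac{2\,\Im u}{|u|^2-1}\le\frac9{4|u|},\qquad 0\le\arg(3h+u)\le\frac\pi2-\arctan\frac{3h}{|u|}\le\frac\pi2-\frac{3\pi h}{4|u|}.$$

As $9/4<3\pi/2$, we get $0\le\arg f<\pi/h$, which proves the claim.

Let $U=(72B)^{h/2}$ and $\varrho=(U-1)/(U+1)>1/2$. Then $f(\varrho)>1$. By compactness, a Taylor polynomial $P$ of $f$ of high enough degree maps $|\zeta|\le\sqrt\varrho$ into $\Omega$ and has $P(\varrho)>1$. It has real coefficients and $P(0)=0$, so $P(\varrho_0)=1$ for some $\varrho_0\in(0,\varrho)$.

The filter $H(\zeta)=P(\varrho_0\zeta)$ has $H(0)=0$ and $H(1)=1$, and maps $|\zeta|<\varrho^{-1/2}$ into $\Omega$. Since $\varrho^{-1/2}\ge\exp(1/U)$, it achieves the time constant $U$. This proves (a).

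### A constraint on all filters

Suppose that some filters, not necessarily common, achieve $T$. The substitution $\zeta=\exp(1/T)\tanh(\tau/4)$ maps the strip $|\Im\tau|<\pi$ onto the disk in (14). Every filter goes from $0$ to $1$ as $\tau$ goes from $0$ to

$$\tau_1=2\ln\coth\frac1{2T}\le2\ln(1+2T). \tag{15}$$

At real $\tau$ with $H_n^c>0$, put $\lambda_n^c=d\ln H_n^c/d\tau$. For $\mathbf y\ge\mathbf 0$ we have $\chi(\mathbf y)>0$ by (13), and we define the elasticities $E_n^c(\mathbf y)=y_n^c\,\partial\ln\chi/\partial y_n^c$.

**Lemma B.2** *(Rate constraint):* Let $\mathbf y\ge\mathbf 0$, and obtain $\tilde{\mathbf y}$ by setting one entry to zero. At every real $\tau$ where $LH_n^c\ge y_n^c$ on the support of $\mathbf y$,

$$\Big|\sum_{(n,c):\,y_n^c>0}\big(E_n^c(\mathbf y)-E_n^c(\tilde{\mathbf y})\big)\lambda_n^c\Big|\le1. \tag{16}$$

*Proof.* Choose $\mathbf k,\tilde{\mathbf k}\in[0,L]^{2C}$, with the same supports as $\mathbf y,\tilde{\mathbf y}$, such that $\mathbf kH=\mathbf y$ and $\tilde{\mathbf k}H=\tilde{\mathbf y}$ at the given $\tau$. They differ in one entry, in which $\chi$ is affine. By (14), no convex combination of $\chi(\mathbf kH)$ and $\chi(\tilde{\mathbf k}H)$ vanishes on the strip. Their ratio therefore omits $(-\infty,0]$.

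The principal logarithm of the ratio maps the strip into itself, and the real axis into itself. The hyperbolic density of the strip is constant on the real axis. By the Schwarz–Pick lemma, the derivative there has modulus at most $1$, which is (16). ∎

For a common filter, define the total elasticity $E(\mathbf y)=\frac{d}{d\mu}\ln\chi(\mu\mathbf y)\big|_{\mu=1}$. Then

$$|E(\mathbf y)-E(\tilde{\mathbf y})|\ge2\nu\quad\Longrightarrow\quad 1+2T\ge(L/\|\mathbf y\|_\infty)^\nu. \tag{17}$$

This is trivial if $L\le\|\mathbf y\|_\infty$. Otherwise, (16) gives $|d\ln H/d\tau|\le1/(2\nu)$ wherever $H\ge\|\mathbf y\|_\infty/L$. Integrate from the last point of $[0,\tau_1]$ at this level up to $\tau_1$, and use (15).

### Lower bound

On a line feeder, choose buses $0=n_0<n_1<\dots<n_{h+1}$ and a channel $c$. A *ladder* has gains $y_1,\dots,y_h$ in channel $c$ at $n_1,\dots,n_h$, a gain $y_{h+1}$ in the other channel at $n_{h+1}$, and no other gains.

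Let $a_i$ and $b_i$ be the impedances between $n_{i-1}$ and $n_i$ for channel $c$ and for the other channel, respectively. Impedance means resistance for $p$ and reactance for $q$. For $i\le h$, let $D_i$ be the value of $\chi$ when only the first $i$ gains are kept, with $D_0=1$. Then

$$D_i=D_{i-1}+y_i\sum_{j=1}^{i}a_jD_{j-1},\qquad \chi=D_h+y_{h+1}\sum_{j=1}^{h+1}b_jD_{j-1}. \tag{18}$$

To see this, restrict the matrix to the chosen buses and take differences of consecutive rows. The result is upper Hessenberg, with subdiagonal entries $-1$ and leading principal minors $D_i$. Expansion along the last column gives (18). In particular, these multi-affine polynomials have nonnegative coefficients, so their elasticities lie in $[0,1]$.

Now take a line with $C$ buses, each hosting a DER. Let all resistances and reactances equal $1$, except for $x_1$. Let $\mathbf y$ be the ladder on all buses with $c=p$ and all gains equal to $\theta$. Obtain $\tilde{\mathbf y}$ by removing the first gain. By (18),

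$$\chi(\mu\mathbf y)=x_1\mu\theta+P_C(\mu\theta),\qquad \chi(\mu\tilde{\mathbf y})=x_1\mu\theta+P_{C-1}(\mu\theta),$$

where $P_i$ has degree $i$ and nonnegative coefficients independent of $x_1$ and $\theta$. Choose $x_1=\theta^{C-3/2}$. As $\theta\to\infty$, the term of degree $C$ dominates the first expression, and $x_1\mu\theta$ dominates the second. Thus $E(\mathbf y)\to C$ and $E(\tilde{\mathbf y})\to1$. Fix $\theta$ so that the difference is at least $2\nu$, and apply (17). This proves (b). ∎

## Appendix C: Proof of Theorem V.2

### Individual filters

Take a line with $C$ buses, each hosting a DER. Let $r_n=\Gamma^{-n}$ for all $n$, and $x_n=1$ for $n\ge2$. We will choose $\Gamma\ge2$ first and $x_1\ge1$ afterwards. Every line impedance in channel $c$ is at least $a_*$, where $a_*=\Gamma^{-C}$ for $p$ and $a_*=1$ for $q$.

Consider any ladder with $h\ge2$, in either channel. Set $y_1=\dots=y_h=38/a_*$, and obtain $\tilde{\mathbf y}$ by removing $y_{h+1}$. Write $E_i$ for the elasticity in $y_i$. We claim that $\Gamma$, $x_1$ and the last gains can be chosen so that all these ladders satisfy

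$$E_i(\tilde{\mathbf y})\ge0.95\quad(1\le i\le h),\qquad E_i(\mathbf y)\le0.05\quad(2\le i\le h). \tag{19}$$

For the first bound, let $A_{ij}=a_1+\dots+a_{\min\{i,j\}}$ for $i,j\le h$. This matrix is positive definite, and its tridiagonal inverse has diagonal entries at most $2/a_*$. With $\mathbf N=\mathbf A^{-1}+\operatorname{diag}(y_1,\dots,y_h)$, we have $D_h=\det\mathbf A\det\mathbf N$. Hence

$$E_i(\tilde{\mathbf y})=y_i(\mathbf N^{-1})_{ii}\ge y_i/N_{ii}\ge38/40 .$$

For the second bound, note that $D_0$ and $D_1$ do not involve $y_i$ when $i\ge2$. By (18),

$$\lim_{y_{h+1}\to\infty}E_i(\mathbf y)\le\frac{\sum_{j\ge3}b_jD_{j-1}}{b_1+b_2D_1}. \tag{20}$$

If $c=q$, the $b_j$ are resistances, so $\sum_{j\ge3}b_j\le2b_2/\Gamma$. The $D_j$ increase with $j$, and we have $38a_1\le D_1$ and $\sum_{j\ge2}a_j\le C$. Thus (18) gives $D_j\le(2+38C)D_{j-1}$ for $j\ge2$. The right side of (20) is therefore at most $2(2+38C)^C/\Gamma$, whatever $x_1$ is. Fix $\Gamma$ to make this less than $0.05$.

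If $c=p$, then $b_1\ge x_1$, and the numerator in (20) does not involve $x_1$. There are finitely many choices of buses, so one large $x_1$ makes all these ratios less than $0.05$. Large finite values of $y_{h+1}$ now give (19).

Let $\bar y$ bound all the gains used, including $38/a_*$ for both channels. It does not depend on $L$, and we may assume $L>\bar y$. Call DER $n$ *active* at $\tau$ if both of its filters are at least $\bar y/L$. A single gain $38/a_*$ has elasticity at least $38/39$. Hence (16) gives $|\lambda_n^c|\le1.1$ for every active DER and both channels.

Fix $\tau$ and $c$, and list the active DERs with $\lambda_n^c>0$. If there are at least three, use them as the buses $n_1<\dots<n_{h+1}$ of a ladder. By (19), the coefficients in (16) are at most $0.05$ for $i=1$ and at most $-0.9$ for $2\le i\le h$. The last coefficient lies in $[0,1]$. Therefore

$$0.9\sum_{i=2}^h\lambda^c_{n_i}\le1+0.05\cdot1.1+1.1 .$$

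Adding the first and last DERs shows that the positive $\lambda_n^c$ of active DERs sum to at most $5$. The same bound holds if the list has fewer than three members.

Finally, the functions $u_n=\ln\max\{\bar y/L,\min_cH_n^c\}$ are Lipschitz on $[0,\tau_1]$ and go from $\ln(\bar y/L)$ to $0$. At almost every $\tau$, either $du_n/d\tau=0$, or DER $n$ is active and $du_n/d\tau=\lambda_n^c$ for some $c$. Thus $\sum_ndu_n/d\tau\le10$ almost everywhere. Integrating and using (15),

$$C\ln(L/\bar y)\le10\tau_1\le20\ln(1+2T).$$

This proves (a).

### Nearly uniform feeders

Choose $\delta\in(0,1)$ with $\big((1+\delta)/(1-\delta)\big)^2\le\rho$. We use only lines $\mathbf z=\ell(1-\alpha,1+\alpha)$ with $\ell>0$ and $\alpha\in\{-\delta,0,\delta\}$, so the spread is at most $\rho$.

A *branch* is a subtree with its feeding line and nonnegative gains, not all zero. Multiply its gains by $\mu>0$, and let $(Y^p,Y^q)$ be the vector $\mathbf Y_n$ that (8) assigns to its root. Define its *size* $g=Y^p+Y^q$ and its *mix* $\omega=(Y^q-Y^p)/g\in[-1,1]$. Primes denote derivatives in $\mu$ at $\mu=1$. We use three operations.

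1. *Scaling.* Multiplying the gains and dividing the impedances by one constant rescales $g$. It leaves $\omega$ and $(\ln g)'$ unchanged.

2. *Extension.* Adding a line in front preserves $\omega$ and replaces $1/g$ by $1/g+\ell(1+\alpha\omega)$. As $\ell\to\infty$, the new value of $(\ln g)'$ tends to $-\alpha\omega'/(1+\alpha\omega)$.

3. *Joining.* Take two branches that at $\mu=1$ have equal sizes and mixes $\omega_\pm=a\pm d$. Joining them at a new bus, fed by any line, gives mix $a$ and
$$\omega'=\tfrac12(\omega'_++\omega'_-)+\tfrac d2\big((\ln g_+)'-(\ln g_-)'\big). \tag{21}$$

Let $S(a)$ be the supremum of $\omega'$ over branches with mix $a$ at $\mu=1$. Single DERs show that $S\ge0$ on $[-1,1]$. Moreover, $S(0)>0$. Indeed, a single gain $y$ behind a line with $\alpha=0$ has $(\ln g)'=1/(1+\ell y)$. Joining a reactive-only branch to an active-only branch with a larger value of $\ell y$ makes (21) positive.

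Suppose that $S$ is bounded. Given branches with $\omega'_\pm\ge0$, extend them by long lines with $\alpha=\mp\delta$, equalize their sizes, and join them. Since $0<1+\alpha\omega\le2$, passing to the limit in (21) and taking suprema yields

$$S(a)\ge\Big(1+\frac{\delta d}2\Big)\frac{S(a+d)+S(a-d)}2\qquad\text{for }d>0,\ |a|+d\le1 .$$

Take an even $N$, $d=2/N$ and $a_j=-1+jd$. Multiply the inequality at $a_j$ by $\sin(\pi j/N)$, sum over $0<j<N$, and drop the nonnegative boundary terms. With $\Sigma=\sum_jS(a_j)\sin(\pi j/N)\ge S(0)>0$, we obtain

$$\Sigma\ge(1+\delta/N)\cos(\pi/N)\,\Sigma .$$

This is false for large $N$. Hence $\omega'$ can be arbitrarily large, and after one more extension so can $(\ln g)'$.

Fix a branch with $(\ln g)'>2\nu+1$. Attach it to a new bus that hosts a DER with active-power gain $\theta$, and feed this bus from the substation through the line $\ell(1,1)$. Let $\mathbf y$ collect all the gains, and let $\tilde{\mathbf y}$ omit the new one. By (13),

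$$\frac{\chi(\mu\mathbf y)}{\chi(\mu\tilde{\mathbf y})}=\frac{1+\ell(g+\mu\theta)}{1+\ell g}.$$

As $\ell,\theta\to\infty$, the logarithmic derivative at $\mu=1$ tends to $1-(\ln g)'<-2\nu$. Fix large finite values of $\ell$ and $\theta$, and apply (17). This proves (b). ∎
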